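# A short proof of the cosine kernel bound and of the error bounds built on it

Claude

*Autonomous unpublished manuscript*

## Abstract

Savvides, Luu and Puolamäki (2024) bound the expected loss of an arbitrary regressor under a Gaussian process (GP) prior whose kernel is unknown. Their central theorem states that a translation-invariant, twice continuously differentiable kernel stays above a cosine for half a period. We prove this theorem, with the same assumptions, constants and range, from one use of the Cauchy–Schwarz inequality and one use of the quotient rule. The idea is to compare the process with the sinusoid that has the same initial value and slope. The proof needs no spectral representation, spherical geometry, convexity argument or nonlinear differential inequality. We also derive their uniform bounds for the posterior variance and the bias from a single completed square, the bias bound in a slightly sharper form.

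## 1 INTRODUCTION

Suppose that a regressor $\hat f$ has been fitted and we want to know how wrong it may be at an unlabelled point. A GP prior on the underlying function answers this question, but only after a kernel has been chosen. Savvides et al. (2024) showed that two pieces of information about the kernel already give an upper bound: the signal variance $\sigma_0^2$ and the gradient covariance $\mathbf C$.

The result that makes this possible is their Theorem 1,

$$k(\mathbf p,\mathbf q)\ge\sigma_0^2\cos\left(\frac{\|\mathbf q-\mathbf p\|_{\mathbf C}}{\sigma_0}\right)\qquad\text{when }\|\mathbf q-\mathbf p\|_{\mathbf C}\le\pi\sigma_0 .$$

Their proof passes to a feature space, applies the triangle inequality for angles along a subdivided segment, and evaluates a limit of arccosines using Bochner's theorem.

In this paper, we give a direct proof. If $g(t)$ is the suitably normalised kernel along a line, then $(g(t)-\cos t)/\sin t$ starts from zero. The numerator of its derivative is one minus the covariance of two variables of variance at most one, so the ratio cannot decrease.

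Sect. 2 reviews the earlier proofs. Sect. 3 proves the cosine bound and then the variance and bias bounds, covering Theorems 1–5 of Savvides et al. (2024) without using any of their lemmas. Sect. 4 compares the proofs, and Sect. 5 concludes.

## 2 RELATED WORK

The cosine bound predates its use for GPs. It is a close relative of the quantum speed limit of Mandelstam and Tamm (1945) and Fleming (1973). For characteristic functions, Koh and Jhe (2026) report that Matysiak and Szabłowski attribute it to Roßberg. We know of three types of proof.

The *geometric* proof says that a path on a sphere is at least as long as the angle between its endpoints. This is the route of Savvides et al. (2024) and, in quantum mechanics, of Anandan and Aharonov (1990).

The *spectral* proof writes the kernel as a mixture of cosines by Bochner's theorem and identifies the second moment of the mixing measure with the curvature at zero. It then checks that $s\mapsto\cos(\min\{\sqrt s,\pi\})$ is a convex minorant of $\cos\sqrt s$ and applies Jensen's inequality. The shortest earlier proof we know is of this type (Koh and Jhe, 2026, Proposition 3). It is stated for a quarter period, but works for half a period. Kosiński and Zych (2006) similarly bound the first zero using a quadratic minorant.

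The *differential* proof, which goes back to Mandelstam and Tamm, is the closest to ours. In our notation, it first establishes $g^2+g'^2\le1$ and then integrates $|g'|\le\sqrt{1-g^2}$. This inequality is singular at $g=\pm1$, and in particular at the initial value. Fröwis et al. (2008) handle the singularity with a comparison theorem for differential equations with non-unique solutions. One can also perturb the function before taking its arccosine, as Adams (2026) does for the analogous lemma of M. Riesz on trigonometric polynomials.

We keep the Mandelstam–Tamm idea of controlling $g'$ by Cauchy–Schwarz, and dividing by $\sin t$ is a familiar device from Sturm comparison. Our contribution is the choice of the test variable, which gives a *linear* inequality that integrates at once. We are not aware of an earlier proof in this form.

For the error bounds, we use the classical description of the posterior mean as the best linear predictor (Stein, 1999), which we rederive in one line. Bounding the variance through a single training point is also a known idea (Williams and Vivarelli, 2000).

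## 3 THEORY

### 3.1 Definitions and setting

Let $f$ be a zero-mean GP on $\mathbb R^d$ with kernel $k(\mathbf p,\mathbf q)=\kappa(\mathbf p-\mathbf q)$, where $\kappa$ is twice continuously differentiable. Covariances are symmetric, so $\kappa$ is even. We write $E$ for the prior expectation and set

$$\sigma_0^2=\kappa(\mathbf 0)>0,\qquad \mathbf C=E\left[\nabla f(\mathbf p)\nabla f(\mathbf p)^\top\right],\qquad \|\mathbf v\|_{\mathbf C}^2=\mathbf v^\top\mathbf C\mathbf v .$$

Thus $\|\mathbf v\|_{\mathbf C}^2$ is the variance of the derivative of $f$ along $\mathbf v$. The matrix $\mathbf C$ may be singular. As usual, derivatives of $f$ are mean-square limits of difference quotients, so they commute with covariances. Appendix A.1 recalls why these definitions make sense.

The labels are $Y_i=f(\mathbf x_i)+\epsilon_i$ for $i\in[n]=\{1,\dots,n\}$, with independent zero-mean Gaussian noise of variance $\sigma^2>0$. We denote the observed value of $\mathbf Y$ by $\mathbf y$. For a test point $\mathbf x^*$, let

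$$\mathbf G=[k(\mathbf x_i,\mathbf x_j)]_{ij}+\sigma^2\mathbf I,\qquad \mathbf k_*=[k(\mathbf x_i,\mathbf x^*)]_i,\qquad \mathbf w=\mathbf G^{-1}\mathbf k_* .$$

The posterior mean and variance of $f(\mathbf x^*)$ are (Rasmussen and Williams, 2006, Sect. 2.2)

$$\bar f(\mathbf x^*)=\mathbf w^\top\mathbf y,\qquad \mathcal V(\mathbf x^*)=\sigma_0^2-\mathbf k_*^\top\mathbf G^{-1}\mathbf k_* .$$

A regressor $\hat f$ has bias $\mathcal B(\mathbf x^*)=\hat f(\mathbf x^*)-\bar f(\mathbf x^*)$. Its posterior expected squared error on a new label at $\mathbf x^*$ is

$$L(\mathbf x^*)=\sigma^2+\mathcal V(\mathbf x^*)+\mathcal B(\mathbf x^*)^2. \tag{1}$$

**Problem 1** (Savvides et al., 2024)**.** *Given $\tilde\sigma_0$ and $\tilde{\mathbf C}$, bound $L(\mathbf x^*)$ from above simultaneously for all such kernels with $\sigma_0\le\tilde\sigma_0$ and $\mathbf C\preceq\tilde{\mathbf C}$.*

The bounds are expressed through

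$$r_i=\frac{\|\mathbf x_i-\mathbf x^*\|_{\tilde{\mathbf C}}}{\tilde\sigma_0},\qquad \sin_*(t)=\sin\left(\min\{t,\pi/2\}\right).$$

### 3.2 Posterior variance bound

We begin with the main theorem.

**Theorem 1** (Savvides et al., 2024, Theorem 1)**.** *If $\|\mathbf q-\mathbf p\|_{\mathbf C}\le\pi\sigma_0$, then*

$$k(\mathbf p,\mathbf q)\ge\sigma_0^2\cos\left(\frac{\|\mathbf q-\mathbf p\|_{\mathbf C}}{\sigma_0}\right).$$

*Proof.* Dividing $f$ by $\sigma_0$, we may assume $\sigma_0=1$. For $\|\mathbf v\|_{\mathbf C}\le1$, put

$$X_t=f(\mathbf p+t\mathbf v),\qquad g(t)=\kappa(t\mathbf v),\qquad Z_t=X_0\cos t+X_0'\sin t .$$

Differentiating $E[X_tX_s]=g(t-s)$ at $s=0$ gives $E[X_tX_0']=-g'(t)$. Since $g$ is even, $g'(0)=0$. Hence $X_0$ and $X_0'$ are uncorrelated, and $E[Z_t^2]\le1=E[X_t^2]$. For $0<t<\pi$, the quotient rule and Cauchy–Schwarz give

$$\frac{d}{dt}\,\frac{g(t)-\cos t}{\sin t}=\frac{1-g(t)\cos t+g'(t)\sin t}{\sin^2t}=\frac{1-E[X_tZ_t]}{\sin^2t}\ge0. \tag{2}$$

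The ratio being differentiated tends to $g'(0)=0$ as $t\to0^+$. Therefore $g(t)\ge\cos t$ on $(0,\pi)$, and by continuity also at $\pi$.

Now take $t=\|\mathbf q-\mathbf p\|_{\mathbf C}$ and $\mathbf v=(\mathbf q-\mathbf p)/t$. If $\|\mathbf q-\mathbf p\|_{\mathbf C}=0$, use this $\mathbf v$ with any $t\in(0,\pi]$ and let $t\to0^+$. □

To pass from the kernel to the posterior, consider the prior error of a linear predictor with weights $\mathbf u\in\mathbb R^n$. Completing the square,

$$\begin{aligned}R(\mathbf u):=E\left[\left(f(\mathbf x^*)-\mathbf u^\top\mathbf Y\right)^2\right]&=\sigma_0^2-2\mathbf u^\top\mathbf k_*+\mathbf u^\top\mathbf G\mathbf u\\&=\mathcal V(\mathbf x^*)+(\mathbf u-\mathbf w)^\top\mathbf G(\mathbf u-\mathbf w).\end{aligned}\tag{3}$$

Theorem 1 controls $R$ for predictors that use only one label. Let $\mathbf e_i$ be the $i$-th coordinate vector.

**Lemma 1.** *In the setting of Problem 1, let $\theta_i=\min\{r_i,\pi\}$. For every $\lambda\ge0$,*

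$$R(\lambda\mathbf e_i)\le\tilde\sigma_0^2\left(1-2\lambda\cos\theta_i+\lambda^2\right)+\lambda^2\sigma^2 .$$

*Proof.* Add to $f$ an independent zero-mean Gaussian constant of variance $\delta=\tilde\sigma_0^2-\sigma_0^2$. This replaces $\kappa$ by $\kappa+\delta$, leaves $\mathbf C$ unchanged, and increases $R(\lambda\mathbf e_i)$ by $(1-\lambda)^2\delta\ge0$. So we may assume $\sigma_0=\tilde\sigma_0$.

Then $k(\mathbf x_i,\mathbf x^*)\ge\tilde\sigma_0^2\cos\theta_i$. For $\theta_i<\pi$ this follows from Theorem 1, because $\|\cdot\|_{\mathbf C}\le\|\cdot\|_{\tilde{\mathbf C}}$ and the cosine decreases on $[0,\pi]$. For $\theta_i=\pi$ it is Cauchy–Schwarz. Substitute this into the first line of Eq. (3). □

**Theorem 2** (Savvides et al., 2024, Theorems 2–4)**.** *For every kernel in Problem 1,*

$$\mathcal V(\mathbf x^*)\le\min_{i\in[n]}\frac{\tilde\sigma_0^4\sin_*^2(r_i)+\sigma^2\tilde\sigma_0^2}{\tilde\sigma_0^2+\sigma^2}.$$

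*Proof.* Fix $i$. Let $c=\max\{\cos\theta_i,0\}$ and $\lambda=\tilde\sigma_0^2c/(\tilde\sigma_0^2+\sigma^2)$. By Eq. (3) and Lemma 1,

$$\mathcal V(\mathbf x^*)\le R(\lambda\mathbf e_i)\le\tilde\sigma_0^2-\frac{\tilde\sigma_0^4c^2}{\tilde\sigma_0^2+\sigma^2}.$$

This is the claim, since $1-c^2=\sin_*^2(r_i)$. □

### 3.3 Squared bias bound

The variance bound used the minimum of $R$. The bias bound uses the symmetry of $R$ about its minimiser.

**Theorem 3.** *For every kernel in Problem 1 and every $i\in[n]$,*

$$|\mathcal B(\mathbf x^*)|\le\left|\hat f(\mathbf x^*)-\frac{y_i}{2}\right|+\frac{\|\mathbf y\|}{2\sigma}\sqrt{\sigma^2+4\tilde\sigma_0^2\sin_*^2(r_i/2)}. \tag{4}$$

*In particular, Theorem 5 of Savvides et al. (2024) holds in its uniform form:*

$$|\mathcal B(\mathbf x^*)|\le\frac{\|\mathbf y\|}{2}+\min_{i\in[n]}\left\{|\hat f(\mathbf x^*)-y_i|+\frac{|y_i|}{2}+\frac{\|\mathbf y\|\tilde\sigma_0}{\sigma}\sin_*(r_i/2)\right\}. \tag{5}$$

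*Proof.* The noise is independent of $f$, so $R(\mathbf u)\ge\sigma^2\|\mathbf u\|^2$ for all $\mathbf u$. By Eq. (3), $R(2\mathbf w-\mathbf u)=R(\mathbf u)$. Together with Lemma 1 for $\lambda=1$, this gives

$$\sigma^2\|2\mathbf w-\mathbf e_i\|^2\le R(2\mathbf w-\mathbf e_i)=R(\mathbf e_i)\le\sigma^2+4\tilde\sigma_0^2\sin_*^2(r_i/2).$$

Since $\bar f(\mathbf x^*)-y_i/2=(2\mathbf w-\mathbf e_i)^\top\mathbf y/2$, Cauchy–Schwarz and the triangle inequality yield Eq. (4). For Eq. (5), use $|\hat f(\mathbf x^*)-y_i/2|\le|\hat f(\mathbf x^*)-y_i|+|y_i|/2$ and $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$. □

Inserting Theorems 2 and 3 into Eq. (1) solves Problem 1. The choice $\tilde\sigma_0=\sigma_0$, $\tilde{\mathbf C}=\mathbf C$ gives the bounds for known parameters.

## 4 DISCUSSION & FUTURE WORK

**Comparison of proofs.** Table 1 lists what each proof of Theorem 1 needs beyond the definitions. The spectral proof is brief once Bochner's theorem and the moment identity are granted, but it still has to construct a convex minorant and verify it. Ours has neither cost.

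The differential proof shows that $(g,g')$ lies in the unit disc. Eq. (2) uses only the tangent to that disc at $(\cos t,-\sin t)$, which is the position of the extremal kernel at time $t$. This removes the square root and the arccosine, and the points where $g=\pm1$ need no special treatment.

Table 1: Ingredients of the proofs of Theorem 1.

| Proof | Preliminary results | Remaining work |
|---|---|---|
| Geometric | Triangle inequality for angles | Subdivision and a limit of arccosines |
| Spectral | Bochner's theorem, second-moment identity, Jensen | Construction and verification of a convex minorant |
| Differential | $g^2+g'^2\le1$, from Cauchy–Schwarz | Integration of a singular nonlinear inequality |
| This paper | Cauchy–Schwarz | Quotient rule and the limit at zero |

**The error bounds.** Eq. (3) and the added constant in Lemma 1 replace the block matrix inversion, the monotonicity computations in $\sigma_0$, and the feature-space estimates in Appendices A.3–A.5 of Savvides et al. (2024). We do not revisit their Theorems 6–8, which are variants of the bias bound under additional assumptions. We ran no experiments, so the practical gain of Eq. (4) over Eq. (5) remains to be measured.

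**Exact remainder.** If $\sigma_0=\|\mathbf v\|_{\mathbf C}=1$, then $1-E[X_sZ_s]=\frac12E[(X_s-Z_s)^2]$. Integrating Eq. (2) gives

$$g(t)-\cos t=\frac{\sin t}{2}\int_0^t\frac{E\left[(X_s-Z_s)^2\right]}{\sin^2s}\,ds,\qquad 0<t<\pi .$$

The slack in Theorem 1 thus measures how far the process is from a sinusoid. Equality holds at $t$ exactly when $X_s=Z_s$ almost surely for each $s\in[0,t]$.

**Non-negative kernels.** Savvides et al. (2024) conjecture a stronger bound when $k\ge0$. We do not prove it here. A test variable adapted to their conjectured extremal kernel is one possible approach.

## 5 CONCLUSION

The cosine kernel bound follows from correlating the process with the sinusoid that shares its initial value and slope. The uniform variance and bias bounds then follow from the minimum and the symmetry of one quadratic function.

## A PROOFS

### A.1 The gradient covariance is well defined

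The statement of Theorem 1 presupposes this standard fact. Let $\mathbf H$ be the Hessian of $\kappa$, and let $D_{h,\mathbf u}=(f(\mathbf p+h\mathbf u)-f(\mathbf p))/h$ for $\mathbf u\in\mathbb R^d$. By the fundamental theorem of calculus,

$$E[D_{h,\mathbf u}D_{l,\mathbf v}]=\frac{\kappa(h\mathbf u-l\mathbf v)-\kappa(h\mathbf u)-\kappa(-l\mathbf v)+\kappa(\mathbf 0)}{hl}=-\int_0^1\!\!\int_0^1\mathbf u^\top\mathbf H(ah\mathbf u-bl\mathbf v)\,\mathbf v\,da\,db .$$

This tends to $-\mathbf u^\top\mathbf H(\mathbf 0)\mathbf v$ as $h,l\to0$. Taking $\mathbf u=\mathbf v$ shows that $E[(D_{h,\mathbf v}-D_{l,\mathbf v})^2]\to0$, so the mean-square derivative $\partial_{\mathbf v}f(\mathbf p)$ exists. Taking coordinate vectors shows that $\mathbf C=-\mathbf H(\mathbf 0)$ for every $\mathbf p$. Hence $E[(\partial_{\mathbf v}f(\mathbf p))^2]=\|\mathbf v\|_{\mathbf C}^2$. □
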